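\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[plain]{algorithm}
\setlist[enumerate]{label=\texttt{(\roman*)},itemsep=0pt,topsep=3pt}

\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\sind}{\mathbf 1}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\exl}[1]{\stackrel{\mathclap{\text{\tiny\texttt{(#1)}}}}}
\newcommand{\ex}[1]{\texttt{(#1)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Sharp Balance Condition for Softmax Policy Gradient\\ on Stochastic Bandits}
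\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the regret bound of \citet{L26} for softmax policy gradient extends beyond a uniform initial policy and a single learning rate.
Give action $a$ an initial probability $q_a$ and a small learning rate $\eta_a$.
The bound survives when the smallest of the products $q_a\eta_a$ is more than $1-\Dmin/\Dmax$ times the largest, where $\Dmin$ and $\Dmax$ are the extreme gaps.
Below this threshold the regret can be linear for a time exponential in $1/\max_a q_a$.
When the actions share a learning rate we find the exact base of the exponential and show that no adaptive schedule reduces it.
\end{abstract}

\section{Introduction}

A bandit with $k$ actions and rewards in $[0,1]$ is played for $n\geq 2$ rounds.
The means $\mu_1\geq\cdots\geq\mu_k$ are not all equal and the gaps are $\Delta_a=\mu_1-\mu_a$.
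The first $k^\star$ gaps vanish. We write $\Dmin$ for the smallest positive gap, $\Dmax$ for the largest and $\gamma=\Dmin/\Dmax$ for their ratio.
In round $t$ the learner plays $A_t$ and receives a reward $Y_t$ with conditional mean $\mu_{A_t}$. Its regret is $\Reg_n=\sum_{t=1}^n\Delta_{A_t}$.
Algorithm~\ref{alg:pg} is softmax policy gradient with an arbitrary initial policy and one learning rate per action.

\begin{algorithm}[h!]
\centering
\fbox{\begin{minipage}{12.5cm}\ttfamily
args: policy $q$ with full support, learning rates $\eta_1,\ldots,\eta_k>0$\\
set $\theta_{1,a}=\log(q_a)$ for every $a$\\
for $t=1$ to $n$:\\
\hspace*{1.5em}draw $A_t$ from $\pi_{t,a}\propto\exp(\theta_{t,a})$ and receive $Y_t$\\
\hspace*{1.5em}set $\theta_{t+1,a}=\theta_{t,a}+\eta_a(\sind_{A_t=a}-\pi_{t,a})Y_t$ for every $a$
\end{minipage}}
\caption{Policy gradient with a warm start and per-action learning rates.}
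\label{alg:pg}
\end{algorithm}

For uniform $q$ and a common learning rate $\eta\leq\Dmin^2/(120\Dmax\log(nk))$, \citet{L26} bounds the expected regret by $O(k\log(k)\log(n)/\eta)$.
We ask which other inputs come with a guarantee of this kind.
The answer depends on the product $q_a\eta_a$, which we call the \emph{speed} of action $a$. Let
\begin{align*}
\nu=\max_a q_a\eta_a\qquad\text{and}\qquad\rho=\frac{1}{\nu}\min_{a\leq k^\star}q_a\eta_a\,,
\end{align*}
so that $\rho\in(0,1]$ is the relative speed of the optimal actions.
Fix $\epsilon\in(0,1]$. The first two theorems assume the same condition on the learning rates:
\begin{align}
\eta:=\max_a\eta_a\leq\frac{\epsilon^2\Dmin^2}{10^6\,\Dmax\log(nk)}\,.\label{eq:eta}
\end{align}

\begin{theorem}\label{thm:upper}
If \eqref{eq:eta} holds and $\rho\geq1-(1-\epsilon)\gamma$, then $\E[\Reg_n]=O\left(\frac{\log(n)}{\epsilon\rho\nu}\right)$.
\end{theorem}

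\begin{theorem}\label{thm:lower}
Suppose that \eqref{eq:eta} holds, the gaps are $(0,\Dmin,\Dmax,\ldots,\Dmax)$, action $2$ has the largest speed and $\rho\leq1-(1+\epsilon)\gamma$. If
\begin{align*}
q_1\leq\frac{\epsilon^2}{1600\log(11/(\epsilon\gamma))}\qquad\text{and}\qquad n\leq q_2\exp\left(\frac{\epsilon}{200\,q_2}\right),
\end{align*}
then $\E[\Reg_n]\geq n\Dmin/4$, whatever the reward distributions.
\end{theorem}

Nothing prevents the slowest action from being optimal and the fastest from being second best.
So, among initial policies without large atoms, a guarantee for all bandits with gap ratio $\gamma$ is available exactly when the speeds agree to within the factor $1-\gamma$, up to the margin $\epsilon\gamma$.
For example, with a uniform start and $\gamma<1/2$, reducing one learning rate by a fraction $2\gamma$ can make the regret linear for $\exp(\Omega(k))$ rounds.

With a uniform start and equal rates, Theorem~\ref{thm:upper} gives $O(k\log(n)/\eta)$. This saves a factor of $\log(k)$ over the earlier bound, at the price of a worse numerical constant in \eqref{eq:eta}.
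It also covers starts that are far from uniform.
If $q_a\geq p$ for all optimal $a$, then the rates $\eta_a=\eta_0\min(1,p/q_a)$ have $\rho=1$ and the regret is $O(\log(n)/(p\eta_0))$. Here $k$ appears only in the logarithm in \eqref{eq:eta}.

One might hope to escape Theorem~\ref{thm:lower} by using large or varying learning rates.
A \emph{schedule} is a sequence $(\alpha_t)$ of non-negative numbers, where $\alpha_t$ replaces all of $\eta_1,\ldots,\eta_k$ in round $t$.
It may be unbounded and may depend on the first $t-1$ rounds and on the true bandit.
With a common rate we have $\rho=\min_{a\leq k^\star}q_a/\max_aq_a$. Define
\begin{align*}
\Lambda=\frac{(1-\rho)(1-\gamma)}{\rho\gamma}\,,
\end{align*}
which is larger than $1$ if and only if $\rho<1-\gamma$.

\begin{theorem}\label{thm:schedule}
Let the rewards be Bernoulli with means $(\Dmax,\Dmax-\Dmin,0,\ldots,0)$ and suppose that $q_2=\max_aq_a$ and $\rho=q_1/q_2<1-\gamma$.
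Let $\ell=\Lambda-1$ and $K=(1-q_1-q_2)/q_2$. Then, for every schedule,
\begin{align*}
\E[\Reg_n]\geq\frac{\epsilon\gamma\ell}{56(\ell+\rho^{-1/2})}\,n\Dmin
\qquad\text{whenever}\qquad n\leq\frac{\rho(\epsilon\gamma\ell)^2}{8}\,\Lambda^{(1-\epsilon)K}\,.
\end{align*}
\end{theorem}

When $q\propto(\rho,1,\ldots,1)$ the exponent is $K=k-2$.
For instance, if $\gamma=1/100$ and the best action starts two percent less likely than the others, then every schedule has regret $\Omega(\min(n,2^k))$.
The base $\Lambda$ cannot be increased.

\begin{proposition}\label{prop:base}
For every bandit and initial policy with $\Lambda\geq1$ there is a common constant learning rate, depending only on $k,n,\rho,\Dmin$ and $\Dmax$, for which
$\E[\Reg_n]\leq\Lambda^k\poly(k,1/\rho,1/\Dmin,\log(n))$.
\end{proposition}

\paragraph{Additional notation}
The history of the first $t$ rounds generates the $\sigma$-algebra $\cF_t$, and $\E_t=\E[\,\cdot\,|\cF_t]$. Note that $\theta_t$ is $\cF_{t-1}$-measurable.
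Let $\gamma_a=\Delta_a/\Dmax$ and $R_t=\sum_a\pi_{t,a}\Delta_a$, so that $\E[\Reg_n]=\E[\sum_{t=1}^nR_t]$.
Constants hidden by $O(\cdot)$ are universal.
For a set of actions $C$, let $\pi_t(C)=\sum_{a\in C}\pi_{t,a}$. Then
\begin{align}
\begin{split}
\E_{t-1}[(\sind_{A_t\in C}-\pi_t(C))Y_t]&=\sum_{a\in C}\pi_{t,a}(R_t-\Delta_a)\,,\\
\E_{t-1}[(\sind_{A_t\in C}-\pi_t(C))^2Y_t^2]&\leq\pi_t(C)(1-\pi_t(C))\,.
\end{split}\label{eq:moments}
\end{align}
We work mostly with the reciprocal weights $X_{t,a}=\nu\exp(-\theta_{t,a})/\eta_a$, which start at $w_a=\nu/(q_a\eta_a)\geq1$.
With $W_t=\sum_a\exp(\theta_{t,a})$ and $h_t=\nu/W_t$, every action satisfies
\begin{align}
\exp(\theta_{t,a})=q_aw_a/X_{t,a}\qquad\text{and}\qquad\eta_a\pi_{t,a}X_{t,a}=h_t\,.\label{eq:h}
\end{align}
Lastly, let $S_t=\Dmax\sum_{s<t}h_s$ and $U_t=\sum_{s<t}h_sR_s$. These satisfy $0\leq U_t\leq S_t$.

\section{Proof of Theorem~\ref{thm:upper}}

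The reciprocal weights are useful because, apart from a shift common to all actions, they move along straight lines when time is measured by $S_t$.
We show that the noise hardly disturbs this motion. The assumption on $\rho$ then keeps the reciprocal weights of suboptimal actions away from zero.

\begin{definition}
Given $\beta\in(0,1]$, let $G_t$ be the event that
$|X_{t,a}-(w_a+\gamma_aS_t-U_t)|\leq\beta(w_a+S_t)$ for all actions $a$.
\end{definition}

Clearly $G_t\in\cF_{t-1}$ and $G_1$ always holds. By \eqref{eq:h}, on $G_t$ every action satisfies
\begin{align}
X_{t,a}\leq2(w_a+S_t)\qquad\text{and}\qquad S_{t+1}-S_t\leq h_t\leq2\eta(w_a+S_t)\,.\label{eq:step}
\end{align}
Since $X_{t,1}>0$ and $w_1\leq1/\rho$, on $G_t$ we also have
\begin{align}
U_t\leq(1+\beta)/\rho+\beta S_t\,.\label{eq:U}
\end{align}
Two lemmas are needed, neither of which restricts $\rho$. They are proved in Sections~\ref{sec:track} and~\ref{sec:mean}.

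\begin{lemma}\label{lem:track}
If $\eta\leq\frac{\beta^2\Dmax}{1600\log(nk)}$, then $\bbP(G_1\cap\cdots\cap G_n)\geq1-\frac{1}{8n}$.
\end{lemma}

\begin{lemma}\label{lem:mean}
If $\eta\leq\Dmin/2$, then $\E[U_{n+1}]\leq2/\rho$ and $\E[S_{n+1}]\leq n\eta/\rho$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $1/(\rho\nu)\leq n$, since otherwise the claim follows from $\Reg_n\leq n$.
Let $\beta=\epsilon\gamma/24$, so that both lemmas apply by \eqref{eq:eta}.
Let $\tau$ be the largest $t\leq n$ such that $G_1,\ldots,G_t$ hold. Then $\{t\leq\tau\}\in\cF_{t-1}$.

Suppose that $t\leq\tau$ and let $g=(1-\epsilon/2)\gamma$.
By assumption $1-g\leq\rho-\epsilon\gamma/2$, and so $(1-g)/\rho\leq1-\epsilon\gamma/2$.
Averaging \eqref{eq:U} and $U_t\leq S_t$ with weights $1-g$ and $g$ gives
\begin{align*}
U_t\leq1-\epsilon\gamma/2+\beta+(\gamma-\epsilon\gamma/2+\beta)S_t\,.
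\end{align*}
Since $w_a\geq1$, every suboptimal action therefore satisfies
\begin{align}
X_{t,a}\geq\left(\frac{\epsilon\gamma}{2}-2\beta\right)w_a+\left(\gamma_a-\gamma+\frac{\epsilon\gamma}{2}-2\beta\right)S_t\geq\frac{\epsilon}{3}(\gamma w_a+\gamma_aS_t)\,.\label{eq:Xlow}
\end{align}
Let $F=\{a:w_a\leq4/\rho\}$ be the set of fast actions, which contains the optimal ones, and let $p_t=1-\pi_t(F)$.
For $a\notin F$, \eqref{eq:U} shows that $X_{t,a}\geq(1-\beta)w_a-(1+\beta)/\rho\geq w_a/2$.
Hence $\exp(\theta_{t,a})\leq2q_a$ for these actions and
\begin{align}
p_t\leq2/W_t=2h_t/\nu\,.\label{eq:slow}
\end{align}
Define $m=\sum_{a\in F}1/\eta_a$ and $L_t=\sum_{a\in F}(\theta_{t,a}-\theta_{1,a})/\eta_a$.
Because $1/\eta_a=q_aw_a/\nu$, we have $1\leq m\leq4/(\rho\nu)$. By \eqref{eq:moments},
\begin{align}
R_t=\sum_{a\in F}\pi_{t,a}\Delta_a+p_tR_t+\E_{t-1}[L_{t+1}-L_t]\,.\label{eq:decomp}
\end{align}
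We sum each of the three terms over $t\leq\tau$. For the first, when $a$ is suboptimal,
\begin{align*}
\pi_{t,a}\Delta_a
\exl{a}\leq\frac{3}{\epsilon\eta_a}\cdot\frac{\gamma_a(S_{t+1}-S_t)}{\gamma w_a+\gamma_aS_t}
\exl{b}\leq\frac{6}{\epsilon\eta_a}\log\left(\frac{\gamma w_a+\gamma_aS_{t+1}}{\gamma w_a+\gamma_aS_t}\right),
\end{align*}
where \ex{a} uses \eqref{eq:h} and \eqref{eq:Xlow}. For \ex{b}, the second fraction is at most $2\eta/\gamma\leq1$ by \eqref{eq:step}, and $z\leq2\log(1+z)$ on $[0,1]$.
The assumptions imply that $\rho\geq\epsilon$ and $\eta\leq\rho\gamma$. Telescoping and applying Jensen's inequality and Lemma~\ref{lem:mean} gives
\begin{align*}
\E\left[\sum_{t\leq\tau}\sum_{a\in F}\pi_{t,a}\Delta_a\right]\leq\frac{6m}{\epsilon}\E[\log(1+S_{n+1}/\gamma)]\leq\frac{6m}{\epsilon}\log(1+n)\,.
\end{align*}
By \eqref{eq:slow} and Lemma~\ref{lem:mean}, the second term contributes at most $2\E[U_{n+1}]/\nu\leq4/(\rho\nu)$.
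The third contributes $\E[L_{\tau+1}]$.
Fast actions have $q_a\geq\rho\nu/(4\eta_a)$, so convexity gives $W_t\geq\frac{\rho\nu m}{4}\exp(L_t/m)$. Hence, for $t\leq\tau$,
\begin{align*}
\exp(L_{t+1}/m)-\exp(L_t/m)\exl{a}\leq\frac{2p_t}{m}\exp(L_t/m)\exl{b}\leq\frac{16}{\rho\nu m^2}\leq16n\,,
\end{align*}
where \ex{a} holds because $L_{t+1}-L_t\leq p_t\leq m$ and \ex{b} uses \eqref{eq:slow}.
Thus $L_{\tau+1}\leq m\log(1+16n^2)$. Substituting into \eqref{eq:decomp},
\begin{align*}
\E[\Reg_n]\leq n\bbP(\tau<n)+\frac{6m}{\epsilon}\log(1+n)+\frac{4}{\rho\nu}+m\log(1+16n^2)\,.
\end{align*}
Lemma~\ref{lem:track} and $m\leq4/(\rho\nu)$ finish the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Ignoring the noise, $X_{t,1}$ stays above $X_{t,2}$ until $S_t=(1/\rho-1)/\gamma$. By then $X_{t,a}\geq w_a+\Lambda-1$ for every $a\geq3$.
When $\Lambda>1$ all these logits must therefore fall before the best action can catch up.
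Since $\sum_a\theta_{t,a}/\eta_a$ is conserved, most of their combined loss is gained by action $2$, whose logit can only grow logarithmically in time.
We now make this precise.

Let $\beta=\epsilon\gamma/24$ and note that $w_1=1/\rho$ and $w_2=1$.
The conditions on $q_1$ and $n\geq2$ imply that $q_1\leq\epsilon/36$ and $q_1+q_2\leq1/2$. Define
\begin{align*}
d=1-(1+\epsilon/2)\gamma\,,\qquad\bar S=(1+\epsilon/2)/d\,,\qquad\bar U=1+\gamma\bar S+2\beta\bar S=1/d+2\beta\bar S\,.
\end{align*}
As $\rho>0$ we have $\gamma<1/(1+\epsilon)$ and so $d\geq\epsilon/4$.
Consequently $1\leq\bar S\leq6/\epsilon$ and $\beta\bar S\leq1/4$ and $\bar U\leq5/\epsilon$.
Using $\rho\leq d-\epsilon\gamma/2$ for the second claim,
\begin{align}
1-\gamma-\frac{1}{\bar S}=\frac{\epsilon}{2+\epsilon}\geq\frac{\epsilon}{3}
\qquad\text{and}\qquad
1-\rho\bar U\geq\frac{\epsilon\gamma}{2d}-2\beta\bar S\geq\frac{\epsilon\gamma\bar S}{4}\,.\label{eq:Sbar}
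\end{align}
Let $\sigma$ be the largest $t\leq n$ such that $G_1,\ldots,G_t$ hold and $S_t\leq\bar S$. Then $\{t\leq\sigma\}\in\cF_{t-1}$.
The theorem is a consequence of two claims:
\begin{enumerate}
\item $R_t\geq\Dmin/2$ for all $t\leq\sigma$.\label{item:R}
\item $\bbP(\sigma<n)\leq1/2$.\label{item:sigma}
\end{enumerate}
Because $X_{t,2}>0$, on $G_t$ it holds that
\begin{align}
U_t\leq1+\gamma S_t+\beta(1+S_t)\,.\label{eq:U2}
\end{align}
Suppose that $t\leq\sigma$, so that $U_t\leq\bar U$.
By \eqref{eq:Sbar}, $\rho X_{t,1}\geq1-\rho U_t-2\beta\bar S\geq\frac23(1-\rho U_t)$, and hence
\begin{align}
\exp(\theta_{t,1})\leq\frac{3q_1}{2(1-\rho U_t)}\leq\frac{6q_1}{\epsilon\gamma\bar S}\,.\label{eq:theta1}
\end{align}
For $a\geq3$ we have $1/2\leq1-2\beta\bar S\leq X_{t,a}/w_a\leq(1+\beta)(1+\bar S)\leq3\bar S$. Therefore
\begin{align}
\frac{1}{6\bar S}\leq B_t:=\sum_{a\geq3}\exp(\theta_{t,a})\leq2\,.\label{eq:B}
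\end{align}
Since $q_1\leq\epsilon/36$, these bounds give $\gamma\exp(\theta_{t,1})\leq B_t$ and so $R_t\geq\Dmax B_t/W_t\geq\Dmin\pi_{t,1}$.
Also $R_t\geq\Dmin(1-\pi_{t,1})$, which proves \ref{item:R}.

Moving to \ref{item:sigma}, let $E$ be the event that $\sigma<n$ and $G_1,\ldots,G_n$ hold.
On $E$ we have $S_{\sigma+1}>\bar S$, and then \eqref{eq:U2} and \eqref{eq:Sbar} give
\begin{align}
S_{\sigma+1}-U_{\sigma+1}\geq\left(1-\gamma-1/\bar S-2\beta\right)S_{\sigma+1}\geq\epsilon\bar S/4\,.\label{eq:SU}
\end{align}
By \eqref{eq:moments} and the identities $q_2\eta_2=\nu$ and $\sum_a\pi_{t,a}(R_t-\Delta_a)=0$,
\begin{align}
q_2\E_{t-1}[\theta_{t+1,2}-\theta_{t,2}]=B_th_t(\Dmax-R_t)-\exp(\theta_{t,1})h_tR_t\,.\label{eq:drift2}
\end{align}
The first term on the right is non-negative. By \eqref{eq:B} and \eqref{eq:SU}, its sum over $t\leq\sigma$ is at least $\epsilon/24$ on $E$. For the second,
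\begin{align*}
\sum_{t\leq\sigma}\exp(\theta_{t,1})h_tR_t
&\exl{a}\leq\nu+\frac{3q_1}{2}\int_0^{\bar U}\frac{\mathrm{d}u}{1-\rho u}
\exl{b}\leq\nu+\frac{3q_1\bar U}{2}\log\left(\frac{e}{1-\rho\bar U}\right)\\
&\exl{c}\leq\nu+\frac{8q_1}{\epsilon}\log\left(\frac{11}{\epsilon\gamma}\right)
\exl{d}\leq\frac{\epsilon}{100}\,.
\end{align*}
In \ex{a} the final summand equals $\nu\pi_{\sigma,1}R_\sigma\leq\nu$, and the others are bounded using \eqref{eq:theta1} and $h_tR_t=U_{t+1}-U_t$.
\ex{b} holds because $\frac1z\log\frac1{1-z}\leq1+\log\frac1{1-z}$ for $z\in(0,1)$.
\ex{c} uses \eqref{eq:Sbar} and $\bar U\leq5/\epsilon$, and \ex{d} uses $\nu\leq\eta\leq\epsilon/200$ and the condition on $q_1$.

On the other hand, $\theta_{t+1,2}-\theta_{t,2}\leq\eta(1-\pi_{t,2})$. So for $t\leq\sigma$,
\begin{align*}
\exp(\theta_{t+1,2})-\exp(\theta_{t,2})\leq2\eta\pi_{t,2}\left(\exp(\theta_{t,1})+B_t\right)\leq\frac{16\eta}{\epsilon\gamma}\leq\frac12\,,
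\end{align*}
which shows that $\theta_{\sigma+1,2}\leq\log(n)$. Summing \eqref{eq:drift2} over $t\leq\sigma$ and taking expectations,
\begin{align*}
\frac{\epsilon}{24}\bbP(E)-\frac{\epsilon}{100}\leq q_2\log(n/q_2)\leq\frac{\epsilon}{200}\,.
\end{align*}
Hence $\bbP(E)\leq0.36$, and Lemma~\ref{lem:track} gives $\bbP(\sigma<n)\leq0.36+1/16\leq1/2$. This proves \ref{item:sigma} and the theorem.

\section{Proof of Theorem~\ref{thm:schedule}}

Concentration is unavailable for an arbitrary schedule, so we use a submartingale that tolerates steps of any size.
In this section $X_{t,a}=q_2\exp(-\theta_{t,a})$ and $w_a=q_2/q_a$ and $h_t=\alpha_tq_2/W_t$, which is the earlier notation with all rates equal to $\alpha_t$.
The sum of the logits is conserved, which means that
\begin{align}
\prod_a X_{t,a}/w_a=1\,.\label{eq:product}
\end{align}
Define
\begin{align*}
Z_t=\frac{(1-\gamma)X_{t,1}-X_{t,2}}{\gamma}\,,\qquad H_t=\sum_{s<t}h_sY_s\,,\qquad N_t=\sqrt{X_{t,1}X_{t,2}}\,.
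\end{align*}
Initially $Z_1=\ell$ and $N_1=\rho^{-1/2}$.
The inequality $Z_t>0$ is equivalent to $\mu_1\pi_{t,1}<\mu_2\pi_{t,2}$ and implies that $\pi_{t,1}<1/2$.
Nothing changes in a round with $Y_t=0$.
An action $a\geq3$ is never rewarded, so $X_{t+1,a}=X_{t,a}\exp(\alpha_t\pi_{t,a}Y_t)\geq X_{t,a}+h_tY_t$.
Hence $X_{t,a}/w_a\geq1+H_t/w_a\geq(1+H_t)^{1/w_a}$.
As $\sum_{a\geq3}1/w_a=K$, it follows from \eqref{eq:product} that $(N_t)$ is non-increasing and
\begin{align}
\rho X_{t,1}X_{t,2}\leq(1+H_t)^{-K}\,.\label{eq:depth}
\end{align}
The next lemma says that, on average, any decrease in $Z_t$ is paid for by an increase in $H_t$. Its proof is in Section~\ref{sec:jump}.

\begin{lemma}\label{lem:jump}
There is an $\cF_t$-measurable random variable $\xi_t$ such that whenever $Z_t>0$:
\begin{enumerate}
\item $\E_{t-1}[\xi_t]\geq0$.\label{jump:mean}
\item $\xi_t\leq\max(0,Z_{t+1})-Z_t+H_{t+1}-H_t$.\label{jump:below}
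\item $\gamma\xi_t\leq3(H_{t+1}-H_t)+2(N_t-N_{t+1})$.\label{jump:bounded}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
Let $v=(1-\epsilon)\ell$ and $u=(1-\epsilon/2)\ell$ and $M_1=\ell$.
Call round $t$ \emph{active} if $H_t\leq v$ and $M_t>u$.
Set $M_{t+1}=M_t+\xi_t$ if $t$ is active and $H_t+h_t\leq v$, and $M_{t+1}=M_t$ otherwise. The choice between these cases is $\cF_{t-1}$-measurable.
The first round is active, and no active round follows an inactive one.

We claim that $M_t\leq\max(0,Z_t)+H_t$ in every active round, which implies that $Z_t>u-v=\epsilon\ell/2$.
This is true for $t=1$. If it is true for $t$ and round $t+1$ is active, then there are two cases.
Either $H_t+h_t\leq v$ and Lemma~\ref{lem:jump}\ref{jump:below} applies, or else $Y_t=0$ and nothing has changed. The claim follows by induction.

There are finitely many histories, so Lemma~\ref{lem:jump}\ref{jump:mean} shows that $(M_t)$ is a submartingale and $\E[M_n]\geq\ell$.
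By Lemma~\ref{lem:jump}\ref{jump:bounded}, $M_n\leq\ell+(3\ell+2\rho^{-1/2})/\gamma$. Therefore
\begin{align}
\bbP(M_n>u)\geq\frac{\epsilon\ell/2}{\epsilon\ell/2+(3\ell+2\rho^{-1/2})/\gamma}\geq\frac{\epsilon\gamma\ell}{7(\ell+\rho^{-1/2})}\,.\label{eq:PM}
\end{align}
For $t<n$ let $E_t$ be the event that $t$ is active, $H_t+h_t>v$ and $Y_t=1$. Let $E_n$ be the event that round $n$ is active.
These events are disjoint and their union contains $\{M_n>u\}$. On $E_t$ we have $\pi_{s,1}<1/2$ for all $s\leq t$.

Condition on $E_t$ with $t<n$. Since $Z_t>0$, the reward came from action $2$ with probability at least $1/2$.
In that case $X_{t+1,1}\geq X_{t,1}\geq\gamma Z_t\geq\epsilon\gamma\ell/2$ and
\begin{align*}
\frac{\pi_{t+1,1}}{\pi_{t+1,2}}=\frac{X_{t+1,2}}{X_{t+1,1}}\exl{a}\leq\frac{4(1+v)^{-K}}{\rho(\epsilon\gamma\ell)^2}\exl{b}\leq\frac{1}{2n}\,,
\end{align*}
where \ex{a} uses \eqref{eq:depth} and $H_{t+1}>v$, and \ex{b} uses $1+v\geq\Lambda^{1-\epsilon}$ and the condition on $n$.
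Whatever the schedule, this ratio cannot increase until action $1$ is played again.
With conditional probability at least $1/2$ that does not happen by round $n$.

Altogether, with probability at least $\bbP(M_n>u)/4$ we have $\pi_{t,1}\leq1/2$, and hence $R_t\geq\Dmin/2$, for every $t\leq n$. The result follows from \eqref{eq:PM}.
\end{proof}

\section{Proof of Proposition~\ref{prop:base}}

Let $\beta=\rho\gamma^2/(28k)$ and $\bar S=4/(\rho\gamma)$, and take the common learning rate $\eta=\beta^2\Dmax/(1600\log(nk))$.
Then \eqref{eq:product} holds and Lemmas~\ref{lem:track} and~\ref{lem:mean} apply.
The event that some $G_t$ with $t\leq n$ fails contributes at most $1$ to $\E[\sum_tR_t]$, so we work on its complement.
Let $b$ be suboptimal. By \eqref{eq:h},
\begin{align}
\pi_{t,b}\Delta_b=\frac{\gamma_b(S_{t+1}-S_t)}{\eta X_{t,b}}\,.\label{eq:rb}
\end{align}
Applying \eqref{eq:step} to the fastest action gives $S_{t+1}-S_t\leq2\eta(1+S_t)$.

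If $S_t>\bar S$, then \eqref{eq:U} shows that $X_{t,b}\geq(\gamma_b-2\beta)S_t-(1+\beta)/\rho\geq\gamma_bS_t/2$.
Then \eqref{eq:rb} is at most $\frac4\eta\log(S_{t+1}/S_t)$.
By Lemma~\ref{lem:mean} and Jensen's inequality, these rounds contribute at most $\frac{4k}{\eta}\log(1+n)$ in expectation.

Now suppose that $S_t\leq\bar S$ and $X_{t,b}\leq\beta$. By the definition of $G_t$ and \eqref{eq:U},
\begin{align*}
1+\gamma S_t-3\beta\bar S\leq U_t\leq1/\rho+2\beta\bar S\,.
\end{align*}
Hence $\gamma S_t\leq1/\rho-1+5\beta\bar S$ and
$S_t-U_t\leq(1-\gamma)S_t-1+3\beta\bar S\leq\Lambda-1+5\beta\bar S/\gamma$. For every action $a$,
\begin{align*}
X_{t,a}/w_a\leq1+(S_t-U_t)+2\beta\bar S\leq\Lambda+7\beta\bar S/\gamma=\Lambda+1/k\,.
\end{align*}
By \eqref{eq:product} it follows that $X_{t,b}\geq\Lambda^{-k}/e$.
Thus $1/X_{t,b}\leq e\Lambda^k/\beta$ in every round with $S_t\leq\bar S$, whether or not $X_{t,b}\leq\beta$.
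The increments of $S_t$ over these rounds sum to at most $2\bar S$. By \eqref{eq:rb},
\begin{align*}
\E[\Reg_n]\leq1+\frac{4k\log(1+n)}{\eta}+\frac{2ek\bar S}{\beta\eta}\Lambda^k\,,
\end{align*}
which has the claimed form.

\section{Proof of Lemma~\ref{lem:track}}\label{sec:track}

We use the inequality of \citet{F75}. Suppose that a martingale starts at zero, has increments bounded in absolute value by $b$ and has conditional variances summing to at most $v$.
Then its absolute value ever reaches $x$ with probability at most $2\exp(-x^2/(2v+2bx))$.

Fix an action $a$ and let $D_t=\theta_{t+1,a}-\theta_{t,a}$, so that $X_{t+1,a}=X_{t,a}\exp(-D_t)$ and $|D_t|\leq\eta\leq1/2$.
For $|x|\leq1$ we have $0\leq e^{-x}-1+x\leq x^2$ and $|e^{-x}-1|\leq2|x|$. By \eqref{eq:moments} and \eqref{eq:h},
\begin{align*}
X_{t+1,a}-X_{t,a}=h_t(\Delta_a-R_t)+r_t+\zeta_t\,,
\end{align*}
where $0\leq r_t\leq\eta h_t$ and $\zeta_t=X_{t+1,a}-\E_{t-1}[X_{t+1,a}]$ satisfies
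\begin{align*}
|\zeta_t|\leq4\eta X_{t,a}\qquad\text{and}\qquad\E_{t-1}[\zeta_t^2]\leq4\eta h_tX_{t,a}\,.
\end{align*}
Let $\tau$ be the first $t$ for which $G_{t+1}$ fails. Suppose that $\tau<n$ and the failure is due to action $a$.
Since $\sum_{t\leq\tau}r_t\leq\eta S_{\tau+1}/\Dmax\leq\beta S_{\tau+1}/2$, we must have
\begin{align}
\Bigg|\sum_{t\leq\tau}\zeta_t\Bigg|>\frac{\beta}{2}(w_a+S_{\tau+1})\,.\label{eq:fail}
\end{align}
By \eqref{eq:step}, $w_a+S_t$ at most doubles in each round $t\leq\tau$.
So there is a $B\in\{2^jw_a:1\leq j\leq n\}$ with $B/2<w_a+S_{\tau+1}\leq B$.

For each fixed $B$ in this set, let $I_t$ be the indicator that $t\leq\tau$ and $w_a+S_{t+1}\leq B$, which is $\cF_{t-1}$-measurable.
By \eqref{eq:step}, the martingale with increments $I_t\zeta_t$ satisfies Freedman's conditions with $b=8\eta B$ and $v=8\eta B^2/\Dmax$.
By \eqref{eq:fail}, if $\tau<n$, then for some pair $(a,B)$ its absolute value reaches $\beta B/4$. There are $nk$ pairs, and so
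\begin{align*}
\bbP(\tau<n)\leq2nk\exp\left(-\frac{\beta^2\Dmax}{320\eta}\right)\leq\frac{2}{(nk)^4}\leq\frac{1}{8n}\,.
\end{align*}

\section{Proof of Lemma~\ref{lem:mean}}\label{sec:mean}

Following \citet{L26}, we sum over the optimal actions so that the noise from their competition cancels.
Let $\pi_t^\star=\sum_{a\leq k^\star}\pi_{t,a}$ and $m=\sum_{a\leq k^\star}1/\eta_a\geq1/\eta$ and
\begin{align*}
V_t=\exp\Bigg(-\frac1m\sum_{a\leq k^\star}\frac{\theta_{t,a}-\theta_{1,a}}{\eta_a}\Bigg)\,.
\end{align*}
Optimal actions have $q_a\geq\rho\nu/\eta_a$, so convexity gives $\pi_t^\star W_t\geq\rho\nu m/V_t$. Equivalently,
\begin{align}
\rho h_t\leq V_t\pi_t^\star/m\,.\label{eq:hV}
\end{align}
Then
\begin{align*}
\E_{t-1}[V_{t+1}]
\exl{a}\leq V_t\left(1-\frac{\pi_t^\star R_t}{m}+\frac{\pi_t^\star(1-\pi_t^\star)}{m^2}\right)
\exl{b}\leq V_t\left(1-\frac{\pi_t^\star R_t}{2m}\right)
\exl{c}\leq V_t-\frac{\rho h_tR_t}{2}\,,
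\end{align*}
where \ex{a} uses \eqref{eq:moments} and $e^{-x}\leq1-x+x^2$ for $|x|\leq1$,
\ex{b} holds because $R_t\geq\Dmin(1-\pi_t^\star)$ and $1/m\leq\Dmin/2$, and \ex{c} is \eqref{eq:hV}.
Summing and using $V_1=1$ gives $\E[U_{n+1}]\leq2/\rho$.
Moreover $\E[V_t]\leq1$, so \eqref{eq:hV} gives $\E[h_t]\leq\eta/\rho$ and the bound on $\E[S_{n+1}]$ follows.

\section{Proof of Lemma~\ref{lem:jump}}\label{sec:jump}

Set $\xi_t=0$ if $Z_t\leq0$ or $Y_t=0$. Suppose from now on that $Z_t>0$ and abbreviate
\begin{align*}
P=\alpha_t\pi_{t,1}\,,\quad Q=\alpha_t\pi_{t,2}\,,\quad B=\alpha_t-P-Q\,,\quad
y=\frac{(1-\gamma)X_{t,1}}{\gamma}\,,\quad\lambda=\frac{X_{t,2}}{(1-\gamma)X_{t,1}}\,.
\end{align*}
Then $Z_t=y(1-\lambda)$, so $\lambda<1$ and $P=(1-\gamma)\lambda Q\leq Q$. Moreover, $h_t=PX_{t,1}=y(\lambda Q-P)$.
Given $Y_t=1$, the odds of $A_t=1$ against $A_t=2$ are $\lambda$ to $1$, and
\begin{align*}
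Z_{t+1}=\begin{cases}y(e^{-Q-B}-\lambda e^{Q})&\text{if }A_t=1\,,\\ y(e^{P}-\lambda e^{-P-B})&\text{if }A_t=2\,.\end{cases}
\end{align*}
In both cases $H_{t+1}=H_t+h_t$ and $N_{t+1}=N_te^{-B/2}$.
Let $f(x)=e^{-x}-1+x$, which is convex and satisfies $0\leq f(x)\leq x$ for $x\geq0$.
When $Y_t=1$, let $\xi_t=\xi^{(A_t)}$ with
\begin{align*}
\xi^{(1)}&=y\max\left(0,e^{-Q-B}-\lambda e^Q\right)-Z_t+h_t\,,\\
\xi^{(2)}&=y\left[P+f(P)+\lambda(1-e^{-P-B})\right]+h_t\,.
\end{align*}
Part \ref{jump:below} holds because $P+f(P)\leq e^P-1$.

For \ref{jump:mean}, the function $\lambda\mapsto\min(1,\lambda e^Q)-\lambda(1+Q)$ is largest at $\lambda=e^{-Q}$. Hence
\begin{align}
\min(1,\lambda e^Q)-\lambda(1+Q)\leq\int_0^Qxe^{-x}\,\mathrm{d}x\leq\int_0^Q(1-e^{-x})\,\mathrm{d}x=f(Q)\,.\label{eq:kink}
\end{align}
We also have $\max(0,e^{-Q-B}-\lambda e^Q)\geq e^{-Q-B}-\min(1,\lambda e^Q)$.
Combining this with \eqref{eq:kink} and substituting $h_t=y(\lambda Q-P)$,
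\begin{align*}
\xi^{(1)}/y&\geq-(P+Q+B)+f(Q+B)-f(Q)\,,\\
\xi^{(2)}/y&=\lambda(P+Q+B)+f(P)-\lambda f(P+B)\,.
\end{align*}
Therefore
\begin{align*}
\lambda\xi^{(1)}+\xi^{(2)}\exl{a}\geq\lambda y\left[f(Q+B)-f(Q)-f(P+B)+f(P)\right]\exl{b}\geq0\,,
\end{align*}
where \ex{a} holds since $f(P)\geq\lambda f(P)$ and \ex{b} since $f$ is convex and $P\leq Q$. This proves \ref{jump:mean}.

Part \ref{jump:bounded} is clear when $Y_t=0$, and also when $A_t=1$ because $\xi^{(1)}\leq h_t$. In the remaining case,
\begin{align*}
\gamma\xi^{(2)}
\exl{a}\leq3\gamma yP+\gamma h_t+\gamma\lambda y(1-e^{-B})
\exl{b}\leq3h_t+X_{t,2}(1-e^{-B})
\exl{c}\leq3h_t+2(N_t-N_{t+1})\,,
\end{align*}
where \ex{a} uses $f(P)\leq P$ and $1-e^{-P-B}\leq P+1-e^{-B}$,
\ex{b} uses $\gamma yP=(1-\gamma)h_t$ and $\gamma\lambda y=X_{t,2}$, and
\ex{c} uses $X_{t,2}\leq N_t$ and $1-e^{-B}\leq2(1-e^{-B/2})$.

\section{Related work and discussion}

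It is well known that a poor start slows down softmax policy gradient.
The exact-gradient rate of \citet{M20a} depends on the smallest probability ever given to the optimal action, and slow escape from a corner of the simplex is studied by \citet{M20b} and \citet{MO26}.
\citet{LWCC21} prove an exponential lower bound from a uniform start in Markov decision processes.

The closest lower bound to ours is by \citet{WCLD26}.
They show that exact policy gradient with a fixed learning rate needs $\Omega(q_1^{-(k-1)})$ steps as $q_1\to0$, and their proof also relies on conservation of the logit sum.
Their constants depend on $k$, the rewards and the learning rate, so the result does not describe starts near the uniform policy, where the threshold lies.
In the other direction, \citet{JO26} prove logarithmic regret for learning rates of order $\Dmin/k$, the scaling proposed by \citet{B25}.
Their bound for the diffusion allows any initial policy, but it has an additive term that is exponential in $k$ even for the uniform one.

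The gaps in Theorems~\ref{thm:lower} and~\ref{thm:schedule} are taken from the continuous-time lower bound of \citet{L26d}.
There the wrong action is selected by noise, and a small learning rate is the cure. Here the failure persists however small the rates are.
Both papers by Lattimore use $\exp(-\theta_{t,a})$ to bound the logits from below.
The form of the policy implied by Lemma~\ref{lem:track} resembles the inverse gap weighting of \citet{AL99}.

\paragraph{The safe region}
The proof of Lemma~4 of \citet{L26} keeps the difference between an optimal and a suboptimal logit above $-\gamma/2$, while its statement records only the level $-1$.
Our results show that the gap-dependent level is the meaningful one and that the true edge is $\log(1-\gamma)$.
By Theorem~\ref{thm:schedule}, when the algorithm starts below this edge, no choice of learning rates restores a bound polynomial in $k$.
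This includes the increasing schedules discussed in that paper.

\paragraph{Why speeds}
With exact gradients, splitting an action into $m$ identical copies has the same effect as multiplying its initial weight by $m$ and dividing its learning rate by $m$.
A theorem for uniform starts that permits ties, as that of \citet{L26} does, therefore points towards rates $\eta_a\propto1/q_a$.
These amount to the natural gradient scaling of \citet{K01} frozen at the initial policy.
Theorem~\ref{thm:lower} shows that when $\gamma$ is small there is almost no freedom to deviate from them.

\paragraph{What is not covered}
Theorem~\ref{thm:lower} allows unequal rates but needs them to be small, while Theorem~\ref{thm:schedule} allows rates of any size but needs them to be equal.
We have not treated rates that are both large and unequal.
Nor have we tried to optimise the constant or the logarithm in \eqref{eq:eta}.

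\end{document}
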